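\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\bl}{\bar{\lambda}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{On the Learning Rate Needed for Global Convergence of\\
Gradient Descent for Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen (2021) proved that gradient descent trains a deep ReLU network with one wide layer to zero loss
under three conditions on the initialization. Two of them ask for a small initial loss.
The third replaces smoothness. It asks that a ratio $q$, which compares the sensitivity of the hidden layers
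with that of the output layer, be at most $1/16$. We determine how far this condition can be relaxed.
For every depth $L\geq4$ and every sufficiently large bound on $q$, we construct a network that satisfies
the other two conditions, yet on which gradient descent \emph{increases the loss at every step} until it
stops at a spurious local minimum. The example has one training sample and never meets a kink of ReLU, and its
learning rate is below Nguyen's by a factor $e^{-c\sqrt{Lq}}$.
Conversely, we show that a factor $e^{-C(1+\sqrt{Lq})}$ makes the third condition unnecessary,
for all data and all widths of the other layers.
The worst-case price of removing it is therefore $e^{-\Theta(\sqrt{Lq})}$, jointly in $L$ and $q$.
\end{abstract}

\section{Introduction}
Many convergence proofs for neural networks have two parts. One establishes a Polyak--\L{}ojasiewicz (PL)
inequality near the initialization. The other shows that a large gradient makes gradient descent (GD)
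decrease the loss. The second part is routine for smooth activations. This paper determines what it costs for ReLU.

We use the setting of \cite{Nguyen}. Given data $X\in\RR^{N\times n_0}$, $Y\in\RR^{N\times n_L}$ and weights
$\theta=(W_l)_{l=1}^L$ with $W_l\in\RR^{n_{l-1}\times n_l}$, let
\[
F_0=X,\qquad F_l=\sigma(F_{l-1}W_l)\quad(l\in[L-1]),\qquad F_L=F_{L-1}W_L,
\]
where $\sigma(x)=\max(0,x)$. The loss is $\Phi(\theta)=\frac12\norm{F_L-Y}_F^2$, and GD is
$\theta_{k+1}=\theta_k-\eta\nabla\Phi(\theta_k)$. Gradients are computed by backpropagation with any
$\sigma'(0)\in[0,1]$. Suppose that $n_{L-1}\geq N$ and $\alpha_0=\sigma_{\min}(F_{L-1}(\theta_0))>0$.
For any positive numbers $C_1,\dots,C_L$, put $\bl_l=\norm{W_l^0}_2+C_l$, $\bl_{i\to j}=\prod_{l=i}^j\bl_l$ and
\[
Q=\norm{X}_F^2\bl_{1\to L}^2\sum_{l=1}^{L-1}\bl_l^{-2},\qquad
\Lambda=\norm{X}_F^2\bl_{1\to L}^2\sum_{l=1}^{L}\bl_l^{-2},\qquad
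q=\frac{Q}{\alpha_0^2},\qquad \eta_0=\frac{Q}{\Lambda^2}.
\]
Note that $\alpha_0\leq\norm{X}_F\bl_{1\to L-1}\leq\sqrt\Lambda$ and $\eta_0\leq1/\Lambda$.
In this notation, Theorem 2.2 of \cite{Nguyen} says that if
\begin{align}
\alpha_0^2&\geq16\norm{X}_F\max_{l\in[L]}\frac{\bl_{1\to L}}{\bl_lC_l}\sqrt{2\Phi(\theta_0)},\tag{A}\label{A}\\
\alpha_0^3&\geq32\,Q\,\bl_L^{-1}\sqrt{2\Phi(\theta_0)},\tag{B}\label{B}\\
q&\leq1/16,\tag{C}\label{C}
\end{align}
then $\Phi(\theta_k)\leq(1-\eta\alpha_0^2/8)^k\Phi(\theta_0)$ for every $\eta<\eta_0$.

Conditions \eqref{A} and \eqref{B} provide the PL inequality on a large enough region.
Condition \eqref{C} is used only to pass from that inequality to descent. It does not become easier
to satisfy near a global minimum, and it is restrictive. Indeed, $N\alpha_0^2\leq\norm{F_{L-1}(\theta_0)}_F^2$ gives
$q\geq N\norm{W_L^0}_2^2/\norm{W_l^0}_2^2$ for each $l<L$. So \eqref{C} forces the norm of the output layer to be
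smaller than that of every hidden layer by a factor $4\sqrt N$.
One might expect that \eqref{C} can be dropped after reducing the learning rate by a polynomial in $L$ and $q$.
We show that this is false.

\paragraph{Main Contributions.}
First, we construct networks that satisfy \eqref{A} and \eqref{B} and on which GD moves steadily uphill
at an exponentially small learning rate (Theorem \ref{thm:lower}).
Second, we prove convergence without \eqref{C} at a learning rate that matches the construction
up to the constant in the exponent (Theorem \ref{thm:upper}).
To summarize both, let $\pi^*(L,\bar q)$ be the supremum of all $x$ such that \eqref{A}, \eqref{B}, $q\leq\bar q$ and
$\eta\leq x\eta_0$ imply $\Phi(\theta_k)\to0$ for all $L$-layer networks. Nguyen's theorem gives
$\pi^*(L,1/16)\geq1$. We obtain, for an absolute constant $q_0$,
\[
\pi^*(L,\bar q)=\exp\left(-\Theta\big(\sqrt{L\bar q}\big)\right)\qquad\text{for all }L\geq4,\ \bar q\geq q_0 .
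\]
In particular, replacing $1/16$ by the constant $q_0$ already requires a reduction of the learning rate
that is superpolynomial in the depth.

\section{Main Result}\label{sec:main}
Throughout, $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only. Norms without a subscript are Euclidean.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,q_0>0$ with the following property. For all $L\geq4$ and $\bar q\geq q_0$,
there exist an $L$-layer ReLU network with $n_{L-1}=N=1$, a training sample, an initialization and a learning rate such that:
\begin{enumerate}
\item With $C_1=\dots=C_L=1$, conditions \eqref{A} and \eqref{B} hold, $q\leq\bar q$, and
$\eta\leq\eta_0\,e^{-c\sqrt{L\bar q}}$.
\item For some $T$, we have $0<\Phi(\theta_0)<\Phi(\theta_1)<\dots<\Phi(\theta_T)$ and
$\Phi(\theta_T)\geq e^{c\sqrt{\bar q}}\,\Phi(\theta_0)$.
\item The loss is constant near $\theta_T$, so $\theta_k=\theta_T$ for all $k\geq T$.
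\end{enumerate}
No pre-activation vanishes at any iterate, and the conclusions hold on an open set of pairs $(\theta_0,\eta)$.
\end{theorem}

The network will output $w\,\sigma(h(u))$, where $u$ is the first layer, $w$ is the output weight,
and the layers in between compute $h$. The label exceeds the output, so GD tries to increase $h$.
Most coordinates of $u$ form a chain of $S+1$ rotating wheels, each turning $m$ times more slowly than the previous one.
The fastest wheel $\xi_0$ makes a third of a turn per step. A term like $\im\xi_0^3$ therefore has the same value and
the same angular slope at every iterate, so it drives the wheel without changing $h$.
The chain passes this force to the slowest wheel, where it pushes $h$ down.
The slowest wheel has a period of order $m^S$ steps. We will need only $q=O(S^2)$ and $L=O(\log^2m)$.

\subsection{The Trajectory}
Fix an integer $S$ larger than a suitable absolute constant, an integer $n\geq1$ and an irrational $\gamma$.
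For $0\leq j\leq S$, set
\[
m=2^n,\qquad \omega_j=\tfrac{2\pi}{3}m^{-j},\qquad \rho_j=m^{j-S},\qquad \epsilon=\sqrt S\,\omega_S .
\]
Thus $\rho_j\omega_j=\omega_S$ and $\epsilon\leq1/8$.

\paragraph{Residual and output weight.}
For $t_0\in[e^{-S}/2,e^{-S}]$ and $w_0=2$, define
\begin{equation}\label{eq:scalar}
t_k=(1+\epsilon)^kt_0,\qquad r_k=\frac{t_k}{w_k},\qquad h_k=\frac{1-r_k}{w_k},\qquad w_{k+1}=w_k+\epsilon r_kh_k,
\end{equation}
up to the first index $T$ with $r_T\geq1$. For $k<T$ we have $0<w_{k+1}-w_k\leq(t_{k+1}-t_k)/4$.
Hence $t_k<w_k\leq2+t_k/4$, which gives $t_k<8/3$. It follows that
\[
T\lesssim S/\epsilon,\qquad t_k\leq3,\qquad 2\leq w_k\leq3\qquad(k\leq T).
\]
Since $w_{k+1}/w_k<1+\epsilon$, the sequence $r_k$ is strictly increasing, and $h_k$ is decreasing.
Each $r_k$ is a rational function of $t_0$ that vanishes at $0$. Avoiding countably many values,
we fix $t_0$ so that $r_T\neq1$. Then $h_T<0$.

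For $k<T$, put $d_k=(h_k-h_{k+1})/(\epsilon t_k)$. From $h_k=1/w_k-t_k/w_k^2$ we get
\[
d_k=\frac1{w_{k+1}^2}+\frac{h_k}{w_k^2w_{k+1}}\left(1-\frac{t_k}{w_k}-\frac{t_k}{w_{k+1}}\right).
\]
So $|d_k|\leq1$. Moreover $(d_k)$ has total variation $O(1)$, being a fixed polynomial in bounded monotone sequences.

\paragraph{First layer.}
Identify $\CC$ with $\RR^2$ and write $u=(z_0,\dots,z_S,t,o)\in\CC^{S+1}\times\RR\times\CC$.
For $k\leq T$, let $u_k$ have coordinates
\[
z_{j,k}=\rho_jt_ke^{i\varphi_{j,k}}\quad\text{with }\varphi_{j,k}=(k+\gamma)\omega_j,\qquad t_k,\qquad o_k .
\]
The coordinate $o_k$, defined next, serves to make the values of $h$ come out exactly. Let
\[
a_j+ib_j=\frac{\rho_j}{\epsilon}\left((1+\epsilon)e^{i\omega_j}-1\right),\qquad E=1+\sum_{j=0}^Sa_j\rho_j .
\]
Then $|a_j|\leq\rho_j+S^{-1/2}$, $0<b_j\leq2S^{-1/2}$, $b_S\geq S^{-1/2}/2$ and $|E-1|\leq2$. Set $o_0=S$ and
\[
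o_{k+1}=o_k+\epsilon t_kp_k,\qquad
p_k=\left(\nu_k+i\sqrt{2-d_k-\nu_k^2}\right)\frac{o_k}{|o_k|},\qquad \nu_k=\frac{h_k-Et_k}{|o_k|}.
\]
By induction, $|o_k-S|\leq\sqrt3\,t_k\leq6$ and $|\nu_k|\leq1/2$, so this is well defined. By construction,
\begin{equation}\label{eq:p}
|p_k|^2=2-d_k,\qquad \ip{p_k,o_k}=h_k-Et_k .
\end{equation}
Also $(p_k)$ has total variation $O(1)$, since $p_k$ is an $O(1)$-Lipschitz function of $(h_k,t_k,d_k,o_k)$.
Finally, let
\[
v_k=\frac{u_{k+1}-u_k}{\epsilon t_k}=\Big(\big((a_j+ib_j)e^{i\varphi_{j,k}}\big)_{j=0}^S,\ 1,\ p_k\Big).
\]

\subsection{Realizing the Trajectory: Norm $O(S)$ Suffices}
A \emph{subnetwork of depth $D$} is a map $u\mapsto\sigma(\cdots\sigma(uA_1)\cdots A_D)A_{D+1}$.
Its \emph{norm} is $\prod_l\norm{A_l}_2$. It \emph{matches} a map on a finite set if, at each point of the set,
no pre-activation vanishes and the two maps have the same value and derivative.
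Under composition, depths add, norms are submultiplicative, and matching is preserved.
Below, the finite set is always $\{u_0,\dots,u_T\}$ or its image under the preceding layers.

\begin{lemma}\label{lem:h}
There is a subnetwork $h$ of norm $O(S)$, with no vanishing pre-activation at $u_0,\dots,u_T$, such that
$h(u_k)=h_k$ for $k\leq T$ and $\nabla h(u_k)=v_k$ for $k<T$.
Its depth is $1$ if $n=1$ and $2n^2$ otherwise.
\end{lemma}

We first record three tools. A \emph{block} is a function $x\mapsto\sum_ic_i\sigma(\ip{e_i,x})$ with
finitely many unit vectors $e_i$. Its \emph{cost} is $\sum_i|c_i|$.

\emph{(T1) Combining blocks.} Let $\psi_j$ be blocks of costs $\kappa_j>0$, and let $P_j$ be linear maps with
$\sum_j\norm{P_jx}^2\lesssim\norm{x}^2$. Then $x\mapsto(\psi_j(P_jx)/\kappa_j)_j$ is a subnetwork of depth one
and norm $O(1)$. To see this, give neuron $i$ of block $j$ the incoming weights $\sqrt{|c_i|/\kappa_j}\,P_j^\top e_i$
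and the outgoing weight $\operatorname{sign}(c_i)\sqrt{|c_i|/\kappa_j}$.
Consequently $\sum_j\psi_j(P_jx)$ has norm $O((\sum_j\kappa_j^2)^{1/2})$.

\emph{(T2) Interpolation.} Let $\psi$ be $C^2$ on a closed interval $I\subset[-2,2]$. On any finite set of pairs $(x,s)$
with $s>0$ and $x/s\in I$, the function $s\,\psi(x/s)$ is matched by a block of cost
$O(\sup|\psi|+\sup|\psi'|+|I|\sup|\psi''|)$.
For affine $\psi$, use a combination of $\sigma(x+3s)$ and $\sigma(x+4s)$.
Otherwise take $K=\sup|\psi''|$ and $x_0\in I$, and write $\psi$ as the difference of the strictly convex
functions $\psi+K(\cdot-x_0)^2$ and $K(\cdot-x_0)^2$. Replace each by the maximum of its tangents at the given ratios $x/s$.
The kinks lie strictly between consecutive ratios, and the slope jumps sum to $O(K|I|)$.
A kink at $\tau$ gives a neuron $\sigma(x-\tau s)$, and what remains is affine.

\emph{(T3) Carrying signed coordinates.} Consider $O(S)$ real coordinates, one of which is $\re o\geq S-6$,
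while the others have total norm $O(1)$. An orthogonal map that sends the $\re o$ axis to the positive diagonal
makes every coordinate at least $\Omega(\sqrt S)-O(1)>0$. A ReLU layer then leaves them unchanged,
and the orthogonal map can be undone. So these coordinates can be carried through any layer at no cost in norm.

\medskip
The next lemma is the source of the factor $\sqrt L$.

\begin{lemma}\label{lem:wind}
Let $n\geq2$ and $Z_j=|z_j|e^{im\arg z_j}/m$. The map $u\mapsto(u,Z_1,\dots,Z_S)$ is matched by a subnetwork
of depth $2n^2-1$ and norm $O(1)$.
\end{lemma}
\begin{proof}
We first compute $|x|$, for real $x\neq0$, with norm close to one. Let $\delta=\pi/(2n)$.
The point $(x,0)$ has length $|x|$, and its angle is $\tau_+=0$ or $\tau_-=\pi$ according to the sign of $x$.
As long as $\delta<\tau_--\tau_+\leq\pi$, consider the projection onto the half-plane of angles
$[\tau_++\delta,\tau_++\delta+\pi]$. It turns the ray $\tau_+$ by $\delta$ and scales it by $\cos\delta$.
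It fixes the ray $\tau_-$, which lies in the interior of the half-plane.
The mirror-image projection does the same with the two rays exchanged.
After $n-1$ projections of each kind, $\tau_\pm=\pi/2\mp\delta$ and the second coordinate equals $|x|\cos^n\delta$.

In a rotated frame, each projection applies ReLU to one nonzero coordinate and carries the other.
So we can take absolute values of many coordinates in parallel, and carry the rest, with depth $2(n-1)$ and norm
$\cos^{-n}\delta=e^{O(1/n)}$. We always carry $u$. Since $\sum_j|z_{j,k}|^2\lesssim1$, tool (T3) applies to all carried coordinates.

Now take a copy $z=|z|e^{i\varphi}$ of $z_j$, and fold it successively across the lines of angles
$\pi,\pi/2,\dots,\pi/m$. Each fold is an absolute value in a rotated frame. The result is
\[
x+iy=|z|e^{i\varphi'},\qquad \varphi'=\operatorname{dist}\big(\varphi,\tfrac{2\pi}{m}\ZZ\big)\in[0,\pi/m].
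\]
No point lies on a fold, because $\varphi_{j,k}/\pi$ is irrational. The $n+1$ folds have depth $2n^2-2$ and norm $O(1)$.
Since $\cos m\varphi=\cos m\varphi'$, we have
\[
\re Z_j=x\,\psi(y/x),\qquad \psi(s)=\tfrac1m\sqrt{1+s^2}\,\cos(m\arctan s).
\]
On $I=[0,\tan(\pi/m)]$ we have $|\psi|,|\psi'|\lesssim1$ and $|\psi''|\lesssim m$, while $|I|\lesssim1/m$.
So (T2) gives a block of cost $O(1)$. The same construction applied to $e^{-i\pi/(2m)}z_j$ gives $\im Z_j$.
Making the two copies of $(z_j)_j$ is a linear map of norm $\sqrt3$. We fold all copies in parallel,
and combine the $2S$ blocks in one further layer by (T1).
\end{proof}

\paragraph{Proof of Lemma \ref{lem:h}.}
We build $h$ as the sum of a fast part and a slow part.

\emph{The fast part.} Let $f_{S+1}=(E+2)/b_S$ and $f_j=f_{j+1}+b_j$ for $0\leq j\leq S$. Then $0<f_j\lesssim\sqrt S$.
Put $\xi_j=z_j/(\rho_jt)$. Put $\zeta_j=\xi_j^2$ if $n=1$, and $\zeta_j=Z_j/(\rho_{j-1}t)$ otherwise. Define
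\[
\Psi(u)=\sum_{j=0}^S\frac{a_j\rho_jt}{2}\big(|\xi_j|^2-1\big)
+\frac{f_0\rho_0t}{3}\im\big(e^{-2\pi i\gamma}\xi_0^3\big)
+\sum_{j=1}^Sf_j\rho_{j-1}t\,\im\big(\zeta_j\overline{\xi_{j-1}}\big).
\]
At every $u_k$ we have $|\xi_j|=1$, $e^{-2\pi i\gamma}\xi_0^3=1$ and $\zeta_j=\xi_{j-1}$. So every term vanishes there.
The imaginary parts stay zero when only $t$ and the moduli $|z_j|$ vary.
Thus the radial component of $\nabla_{z_j}\Psi(u_k)$ is $a_j$, and $\partial_t\Psi(u_k)=-\sum_ja_j\rho_j=1-E$.
Differentiating in the angles and using $m\rho_{j-1}=\rho_j$, we find that the tangential component is
$f_j-f_{j+1}=b_j$ for $j<S$, and $f_S=b_S+f_{S+1}$ for $j=S$.
Therefore $g_k=v_k-\nabla\Psi(u_k)$ is supported on the coordinates $y=(z_S,t,o)$, where it equals
\[
g_k=\big(-if_{S+1}e^{i\varphi_{S,k}},\ E,\ p_k\big).
\]
By \eqref{eq:p}, $\ip{g_k,u_k}=h_k$ and $\ip{g_k,v_k}=-f_{S+1}b_S+E+|p_k|^2=-d_k$. Hence, with $g_{-1}=0$,
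\begin{equation}\label{eq:g}
\ip{g_k,u_k}=h_k,\qquad \ip{g_k,u_{k+1}}=h_{k+1},\qquad
\sum_{k=0}^{T-1}\norm{g_k-g_{k-1}}\lesssim\sqrt S\,(1+\omega_ST)\lesssim S .
\end{equation}

Each of the $2S+2$ terms of $\Psi$ has the form $s\,\mathcal P(x/s)$. Here $s=\rho_jt$ for some $j$, and
$\mathcal P$ is a polynomial of degree at most three with coefficients $O(\sqrt S)$. The vector $x$ is
$z_j$, $(z_{j+1}/2,z_j)$ or $(Z_{j+1},z_j)$, and $\norm{x/s}\leq\sqrt2$ on the trajectory.
Polynomials of degree at most three on $\RR^2$ or $\RR^4$ are spanned by the powers of a fixed finite set of
linear forms of unit norm. So by (T2), each term is matched by a block in $(x,s)$ of cost $O(\sqrt S)$.

\emph{The slow part.} We construct a block in $y$ of cost $O(S)$ that equals $\ip{g_k,u}$ near $u_k$ for $k<T$,
and equals $\ip{g_{T-1},u}$ near $u_T$. Let $s_k=\re o_k$ and $x_k=t_k/s_k$.
Since $s_k\asymp\norm{y_k}\asymp S$ and $\norm{y_{k+1}-y_k}\lesssim\epsilon t_k$,
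\begin{equation}\label{eq:clock}
x_{k+1}-x_k=\frac{\epsilon t_k(s_k-t_k\re p_k)}{s_ks_{k+1}}\gtrsim\frac{\epsilon t_k}{S}
\gtrsim\norm{\frac{y_{k+1}}{s_{k+1}}-\frac{y_k}{s_k}} .
\end{equation}
For $0\leq k<T$, let $\ell_k(u)=\ip{g_k-g_{k-1},u}$, which is nonzero because of its $z_S$ component.
Let $\chi_0(u)=\re o$. For $k\geq1$, let $\chi_k(u)=t-\bar x_k\re o$, where $\bar x_k=(x_{k-1}+x_k)/2$.
Then $\chi_k(u_{k'})$ is positive for $k'\geq k$ and negative for $k'<k$.
For $k\geq1$, \eqref{eq:g} gives $\ell_k(u_k)=0$. By \eqref{eq:clock} and $|x_{k'}-x_k|\leq2|x_{k'}-\bar x_k|$, we obtain
\[
|\ell_k(u_{k'})|\lesssim\norm{g_k-g_{k-1}}\,s_{k'}|x_{k'}-x_k|\lesssim\norm{g_k-g_{k-1}}\,|\chi_k(u_{k'})|\qquad(0\leq k'\leq T).
\]
The outer inequality also holds for $k=0$, since $\norm{y_{k'}}\lesssim s_{k'}$.
Choose $M_k\asymp\norm{g_k-g_{k-1}}$ with $|\ell_k|<M_k|\chi_k|$ at all points $u_{k'}$.
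Near $u_{k'}$, the function $\sigma(M_k\chi_k+\ell_k)-\sigma(M_k\chi_k)$ equals $\ell_k$ if $k'\geq k$ and $0$ otherwise,
and neither pre-activation vanishes. The sum of these functions over $k$ is the required block. Its cost is $O(S)$ by \eqref{eq:g}.

Let $h$ be the sum of all the blocks. By \eqref{eq:g} it has the required values and gradients.
Since $\sum_j\rho_j^2\leq4/3$, tool (T1) applies and gives one layer of norm $O(\sqrt{S\cdot S+S^2})=O(S)$.
If $n\geq2$, this layer is preceded by the subnetwork of Lemma \ref{lem:wind}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Take $n=\max\{1,\lfloor\sqrt{(L-3)/2}\rfloor\}\asymp\sqrt L$, so that $h$ has depth at most $L-3$.
By (T3), there is an orthogonal matrix $U$ such that every $u_kU$ has positive entries.
Let $X=1$ and $W_1=uU$, so that $F_1=uU$ near the trajectory.
Follow this layer by identity layers as needed, and then by $h$, with $U^\top$ absorbed into its first matrix.
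This gives matrices $A_2,\dots,A_{L-1}$ with $\Gamma=\prod_l\norm{A_l}_2\lesssim S$, for which the single neuron of layer $L-1$
has pre-activation $h(u)$. For a large $\beta$, set $\kappa=\beta^{L-2}$ and
\[
W_1^0=u_0U,\qquad W_l^0=\beta A_l\quad(1<l<L),\qquad W_L^0=2,\qquad Y=\kappa,\qquad \eta=\epsilon/\kappa^2 .
\]
Use the variables $u=W_1U^\top$, $A_l=W_l/\beta$ and $w=W_L$. By homogeneity $\Phi=\kappa^2\tilde\Phi$, where
$\tilde\Phi(u,A,w)$ does not depend on $\beta$. GD on all layers becomes
\[
(u,w)\leftarrow(u,w)-\epsilon\nabla_{u,w}\tilde\Phi,\qquad A_l\leftarrow A_l-\epsilon\beta^{-2}\nabla_{A_l}\tilde\Phi .
\]
First replace $\beta^{-2}$ by $0$. Then the $A_l$ stay fixed, and $\tilde\Phi=\frac12(1-w\sigma(h(u)))^2$ near the trajectory.
By Lemma \ref{lem:h} and \eqref{eq:scalar}, for $k<T$ the update sends $(u_k,w_k)$ to
\[
(u_k+\epsilon r_kw_kv_k,\ w_k+\epsilon r_kh_k)=(u_{k+1},w_{k+1}).
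\]
The values of $\tilde\Phi$ are $r_0^2/2<\dots<r_{T-1}^2/2<1/2$. At step $T$ the last hidden neuron has pre-activation $h_T<0$,
so $\tilde\Phi=1/2$ on a neighborhood in all variables. The loss has grown by the factor $r_0^{-2}\geq e^{2S}$.
No pre-activation vanishes at these $T+1$ points. So near each of them, the update depends continuously on the
point, the learning rate and $\beta^{-2}$. The conclusions therefore persist for all large $\beta$,
and then under small changes of $(\theta_0,\eta)$.

It remains to check the first claim. We have $\bl_1\asymp S$ and $\bl_L=3$. For large $\beta$,
\[
\bl_{1\to L}\asymp\kappa\Gamma S,\qquad Q\asymp\kappa^2\Gamma^2,\qquad \Lambda\asymp\kappa^2\Gamma^2S^2,\qquad
\alpha_0=\kappa h_0\asymp\kappa,\qquad \sqrt{2\Phi(\theta_0)}\leq\kappa e^{-S}.
\]
In both \eqref{A} and \eqref{B}, the ratio of the right side to the left side is thus $O(S^2e^{-S})$. Moreover,
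\[
q\lesssim S^2,\qquad \eta/\eta_0\asymp\epsilon\,\Gamma^2S^4\lesssim S^7\,2^{-nS}.
\]
Taking $S=\lfloor c'\sqrt{\bar q}\rfloor$, with $c'$ small and then $q_0$ large, completes the proof. \qed

\medskip
The failure is not caused by a loss of conditioning. While $r_k\leq1/4$ we have $h_k>h_0/2$.
So the loss grows by a factor $e^{\Omega(S)}$ during a period in which $\sigma_{\min}(F_{L-1})\geq\alpha_0/2$,
which is the bound used for the PL inequality in \cite{Nguyen}.

The example is a worst case. It has up to two very wide inner layers and strongly unbalanced weights,
and it says nothing about typical random initializations. We leave open whether a similar example exists for $L=2$ or $L=3$.

\section{Tightness of Theorem \ref{thm:lower}}
We now show that the exponent $\sqrt{Lq}$ cannot be increased, even with more samples or wider layers.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds. Consider a ReLU network with $L\geq2$, $n_{L-1}\geq N$
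and $\alpha_0>0$ that satisfies \eqref{A} and \eqref{B}. If $\eta\leq\eta_0\,e^{-C(1+\sqrt{Lq})}$, then for all $k\geq0$,
\[
\Phi(\theta_k)\leq2\left(1-\eta\alpha_0^2/8\right)^k\Phi(\theta_0).
\]
\end{theorem}

We use Lemma 2.1 of \cite{Nguyen}, which is taken from \cite{NM}. It implies that if $\theta$ and $\theta'$ satisfy
$\norm{W_l}_2,\norm{W_l'}_2\leq\bl_l$ for all $l$, then
\begin{align}
\norm{\nabla_{W_l}\Phi(\theta)}_F&\leq\norm{X}_F\bl_{1\to L}\bl_l^{-1}\norm{F_L(\theta)-Y}_F,\label{eq:grad}\\
\norm{F_l(\theta)-F_l(\theta')}_F&\leq\norm{X}_F\bl_{1\to l}\sum_{j=1}^l\bl_j^{-1}\norm{W_j-W_j'}_2.\label{eq:lip}
\end{align}
The letters introduced in Section \ref{sec:main} are reused with new meanings.

\subsection{Descent over Long Windows}
A single step may go uphill. We bound how fast the hidden layers can go uphill over a window of $T$ steps,
by summing the linearization errors over all time scales. The main tool is an inequality of Hardy type.
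For a sequence $z$ indexed by $\ZZ$, write $\partial_mz(k)=(z_{k+m}-z_k)/m$. Norms of sequences are $\ell^2$ norms.

\begin{lemma}\label{lem:hardy}
Let $b,z$ be real sequences with $b,\partial_1z\in\ell^2(\ZZ)$ and $b_kz_k=0$ for all $k$. For integers $1\leq m\leq n$,
\[
\sum_{k,k'}\frac{|b_k|\,|z_{k'}|}{n^2+(k-k')^2}\lesssim\norm{b}\left(\norm{\partial_mz}+(m/n)^{1/3}\norm{\partial_1z}\right).
\]
\end{lemma}
\begin{proof}
Let $Mf(k)=\sup_{d\geq0}(2d+1)^{-1}\sum_{|j-k|\leq d}|f_j|$. The Hardy--Littlewood maximal theorem says that $M$ is bounded on
$\ell^r(\ZZ)$ for each $r>1$. We may assume $b\neq0$, so that $z$ has a zero.
Fix $k'$, let $k^*$ be a nearest zero of $z$, and put $d=n+|k'-k^*|$.
Since $b_k=0$ whenever $|k-k'|<|k^*-k'|$, summing over dyadic annuli gives
\[
\sum_k\frac{|b_k|}{n^2+(k-k')^2}\lesssim\frac{Mb(k')}{d}.
\]
The moving average $\bar z_k=m^{-1}\sum_{j=k}^{k+m-1}z_j$ has increments $\partial_mz$, and
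$|\bar z_k-z_k|\leq\sum_{j=k}^{k+m-1}|\partial_1z(j)|$. Comparing $z_{k'}$ with $z_{k^*}=0$ through $\bar z$ and
using H\"older's inequality, we get
\begin{align*}
|z_{k'}|&\leq\sum_{|j-k'|\leq d}|\partial_mz(j)|+2m^{1/3}\Big(\sum_{|j-k'|\leq d}|\partial_1z(j)|^{3/2}\Big)^{2/3}\\
&\lesssim d\left[M(\partial_mz)(k')+(m/n)^{1/3}\big(M(|\partial_1z|^{3/2})(k')\big)^{2/3}\right].
\end{align*}
Multiply the two bounds and sum over $k'$. The claim follows from Cauchy--Schwarz and the maximal theorem with $r=2$ and $r=4/3$.
\end{proof}

Write $\vartheta=(W_l)_{l<L}$ for the hidden weights.

\begin{lemma}\label{lem:descent}
Fix matrices $R$ and $V$ with $\norm{V}_2\leq\bl_L$. Let $J(\vartheta)=\ip{R,F_{L-1}(\vartheta)V}$ and $G=\sqrt Q\norm{R}_F$.
Let $p$ be a power of $4$, and let $T=4^p$. Suppose that $\vartheta_{k+1}=\vartheta_k-\eta g_k$ and
$\norm{g_k-\nabla J(\vartheta_k)}\leq G/T$ for $0\leq k<T$. Suppose also that, for $0\leq k,k'\leq T$,
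\[
\norm{W_l^k}_2\leq\bl_l\quad(l<L),\qquad \sum_{l<L}\bl_l^{-1}\big\|W_l^k-W_l^{k'}\big\|_2\leq1/T .
\]
Then $J(\vartheta_T)-J(\vartheta_0)\lesssim\eta TG^2L/p^2$.
\end{lemma}
\begin{proof}
Write $J_k=J(\vartheta_k)$. We may assume $J_T>J_0$. Extend $\vartheta_k$ to $\ZZ$ by its values at $0$ and $T$,
and put $g_k=0$ outside $[0,T)$.

\emph{Forward and backward passes.}
For $l<L$, let $Z_l=F_{l-1}W_l$, $N_l=\sigma(-Z_l)$, $D_l=\sigma'(Z_l)$ and $\mu_l=\bl_{l+1\to L}$.
With $\circ$ the entrywise product, define
\[
B_{L-1}=RV^\top,\qquad B_l^+=D_l\circ B_l,\qquad B_l^-=B_l-B_l^+,\qquad B_{l-1}=B_l^+W_l^\top .
\]
Then $\nabla_{W_l}J=F_{l-1}^\top B_l^+$. We have $\norm{B_l^+}_F^2+\norm{B_l^-}_F^2\leq\norm{B_l}_F^2$ and
$\norm{B_{l-1}}_F/\mu_{l-1}\leq\norm{B_l^+}_F/\mu_l$. Telescoping gives
\begin{equation}\label{eq:back}
\mu_l^{-1}\norm{B_l^+}_F\leq\norm{R}_F,\qquad \sum_l\mu_l^{-2}\norm{B_l^-}_F^2\leq\norm{R}_F^2 .
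\end{equation}
Let $\Delta$ denote the value at time $k'$ minus the value at time $k$.
Since $Z_l=F_l-N_l$ and $\Delta F_l\circ\Delta N_l\leq0$,
\[
\mu_l^2\big(\norm{\Delta F_l}_F^2+\norm{\Delta N_l}_F^2\big)\leq\mu_l^2\norm{\Delta Z_l}_F^2
\leq\big(\mu_{l-1}\norm{\Delta F_{l-1}}_F+\delta_l\big)^2,
\]
where $\delta_l=\norm{X}_F\bl_{1\to L}\bl_l^{-1}\norm{\Delta W_l}_F$. By induction,
$\mu_l^2\norm{\Delta F_l}_F^2+\sum_{j\leq l}\mu_j^2\norm{\Delta N_j}_F^2\leq(\sum_{j\leq l}\delta_j)^2$. Hence
\begin{equation}\label{eq:forw}
\mu_l\norm{\Delta F_l}_F\leq\sqrt Q\norm{\Delta\vartheta},\qquad \sum_l\mu_l^2\norm{\Delta N_l}_F^2\leq Q\norm{\Delta\vartheta}^2 .
\end{equation}
In particular $|\Delta J|\leq G\norm{\Delta\vartheta}$. Also $\norm{\nabla J}\leq G$ by \eqref{eq:back}, so $\norm{g_k}\leq2G$.

\emph{Linearization error.} We have the identities
\begin{align*}
\Delta Z_l&=\Delta F_{l-1}W_l(k)+F_{l-1}(k)\Delta W_l+\Delta F_{l-1}\Delta W_l,\\
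\Delta F_l&=D_l(k)\circ\Delta Z_l+(1-D_l(k))\circ F_l(k')+D_l(k)\circ N_l(k').
\end{align*}
Substituting them repeatedly into $\Delta J=\ip{B_{L-1},\Delta F_{L-1}}$ yields
\begin{align*}
\Delta J&=\ip{\nabla J(\vartheta_k),\Delta\vartheta}+e(k,k')+\sum_l\ip{B_l^+(k),\Delta F_{l-1}\Delta W_l},\\
e(k,k')&=\sum_l\Big(\ip{B_l^-(k),F_l(k')}+\ip{B_l^+(k),N_l(k')}\Big).
\end{align*}
By \eqref{eq:back}, \eqref{eq:forw} and the hypothesis on the weights, the last sum in the first line is at most
$G\norm{\Delta\vartheta}/T$ in absolute value. So for $0\leq k<T$,
\begin{equation}\label{eq:lin}
J_{k'}-J_k-\ip{g_k,\vartheta_{k'}-\vartheta_k}=e(k,k')+O\big(\eta G^2|k'-k|/T\big).
\end{equation}
At equal times, $B_l^-\circ F_l=0$ and $B_l^+\circ N_l=0$. So Lemma \ref{lem:hardy} applies to every entry of both pairs,
with $B_l^\pm$ set to zero outside $[0,T)$. We sum over entries and layers by Cauchy--Schwarz with the weights $\mu_l$.
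By \eqref{eq:back} and \eqref{eq:forw}, one factor of each pair is square-summable over the layers, and the other costs $\sqrt L$.
Thus, for $1\leq m\leq n$,
\begin{equation}\label{eq:sum}
\sum_{0\leq k<T}\ \sum_{k'}\frac{|e(k,k')|}{n^2+(k-k')^2}
\lesssim\sqrt{LT}\,G\left(\norm{\partial_m\vartheta}+(m/n)^{1/3}\norm{\partial_1\vartheta}\right).
\end{equation}

\emph{Summing over scales.} For each $n\geq1$ we have $\sum_j(J_{j+n}-J_j)=n(J_T-J_0)$ and
$\partial_n\vartheta(j)=-\frac\eta n\sum_{k=j}^{j+n-1}g_k$. Therefore
\[
J_T-J_0+\frac1\eta\norm{\partial_n\vartheta}^2
=\frac1{n^2}\sum_j\sum_{k=j}^{j+n-1}\big[J_{j+n}-J_j-\ip{g_k,\vartheta_{j+n}-\vartheta_j}\big].
\]
For $n=2^i$, denote this quantity by $\eta TG^2U_i$.
Since $\partial_{2n}\vartheta$ is the average of two shifts of $\partial_n\vartheta$, we have $6\geq U_0\geq U_1\geq\dots>0$.
On the right, at most $2n^2$ terms with $k\notin[0,T)$ are nonzero, and each is at most $2\eta G^2n$.
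To the other terms we apply \eqref{eq:lin} with $k'=j+n$ and with $k'=j$. This gives
\[
U_i\lesssim\frac{2^i}{T}+\frac{4^{-i}}{\eta TG^2}\sum_{0\leq k<T}\ \sum_{|k'-k|\leq2^i}|e(k,k')| .
\]
Let $1\leq s\leq p/4$, and sum over $2s<i\leq4s$. The weights $4^{-i}$ attached to a pair $(k,k')$ add up to
$O(1/(4^{2s}+(k-k')^2))$. Now use \eqref{eq:sum} with $m=2^s$ and $n=4^s$, together with
$\norm{\partial_{2^s}\vartheta}\leq\eta G\sqrt{TU_s}$ and $\norm{\partial_1\vartheta}\leq2\eta G\sqrt T$.
As $2^{4s}/T\leq2^{-4s}$, we obtain
\[
s\,U_{4s}\lesssim\sqrt L\left(\sqrt{U_s}+2^{-s/3}\right).
\]
So $x_s=s^2U_s/L$ satisfies $x_{4s}\lesssim\sqrt{x_s}+1$ and $x_1\leq6$. By induction over the powers of $4$, $x_p\lesssim1$.
The lemma follows because $J_T-J_0\leq\eta TG^2U_p$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Let $p$ be the least power of $4$ with $p\geq C'(1+\sqrt{Lq})$, where $C'$ is a large absolute constant, and let $T=4^p$.
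For a suitable $C$ we have $\eta\leq\eta_0/T^3$. Hence
\[
\eta\alpha_0^2\leq\eta\Lambda\leq T^{-3},\qquad \eta\Lambda^2\leq Q/T^3 .
\]
Put $R_k=F_L(\theta_k)-Y$, $H_k=F_{L-1}(\theta_k)$ and $\varrho=1-\eta\alpha_0^2/8$. It suffices to prove, for all $k$, that
\begin{equation}\label{eq:ind}
\norm{R_k}_F\leq\sqrt2\,\varrho^k\norm{R_0}_F .
\end{equation}
Suppose that \eqref{eq:ind} holds up to time $k$. Then $\eta\sum_{j\leq k}\norm{R_j}_F\leq16\norm{R_0}_F/\alpha_0^2$.
As in \cite{Nguyen}, \eqref{eq:grad} and \eqref{A} give $\norm{W_l^{k+1}-W_l^0}_F\leq C_l$, and then
\eqref{eq:grad}, \eqref{eq:lip} and \eqref{B} give $\norm{H_{k+1}-H_0}_F\leq\alpha_0/2$. Consequently,
\begin{equation}\label{eq:stay}
\norm{W_l^{k+1}}_2\leq\bl_l,\qquad \sigma_{\min}(H_{k+1})\geq\alpha_0/2,\qquad \norm{R_{k+1}-R_k}_F\leq\eta\Lambda\norm{R_k}_F,
\end{equation}
where the last bound again uses \eqref{eq:grad} and \eqref{eq:lip}.

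We argue by induction over windows $[a,b]$, where $a$ is a multiple of $T$ and $b=a+T$.
Assume that \eqref{eq:ind} holds up to time $a$, and that $R=R_a$ satisfies $\norm{R}_F\leq\varrho^a\norm{R_0}_F$.
Since $((1+T^{-3})/\varrho)^T\leq\sqrt2$, repeated use of \eqref{eq:stay} extends \eqref{eq:ind} up to time $b$.
It remains to show that $\norm{R_b}_F\leq\varrho^T\norm{R}_F$.

For $k$ in the window, \eqref{eq:grad}, \eqref{B} and $\alpha_0\leq\norm{X}_F\bl_{1\to L-1}$ give
$\sum_{l<L}\bl_l^{-1}\norm{\nabla_{W_l}\Phi(\theta_k)}_F\leq\sqrt2\,\alpha_0^2/32$.
Similarly, \eqref{A} and $C_L\leq\bl_L$ bound the term $l=L$ by $\sqrt2\,\alpha_0^2/16$. So for $k,k'\in[a,b]$,
\begin{equation}\label{eq:win}
\sum_{l=1}^L\bl_l^{-1}\big\|W_l^k-W_l^{k'}\big\|_2\leq\eta T\Lambda\leq T^{-2},\qquad \norm{R_k-R}_F\leq2\eta T\Lambda\norm{R}_F .
\end{equation}
Define $J$ and $G$ as in Lemma \ref{lem:descent}, with $V=W_L^a$. Splitting off the output layer as in \cite{Nguyen},
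but over the whole window, we get
\[
\ip{R,R_b-R}=J(\vartheta_b)-J(\vartheta_a)-\eta\sum_{k=a}^{b-1}\ip{H_b^\top R,H_k^\top R_k}.
\]
The vectors $\nabla_\vartheta\Phi(\theta_k)$ and $\nabla J(\vartheta_k)$ are the images of $R_k(W_L^k)^\top$ and $RV^\top$
under the same linear map, whose norm is at most $\sqrt Q/\bl_L$. By \eqref{eq:win}, they differ by at most $3G/T^2\leq G/T$.
Lemma \ref{lem:descent} therefore gives
\[
J(\vartheta_b)-J(\vartheta_a)\lesssim\eta T\,\frac{LQ}{p^2}\norm{R}_F^2 .
\]
Next, $\norm{H_k}_2\leq\sqrt\Lambda$, and $\norm{H_k-H_b}_F\leq\eta T\Lambda^{3/2}$ by \eqref{eq:lip} and \eqref{eq:win}.
Since $n_{L-1}\geq N$ and $\sigma_{\min}(H_b)\geq\alpha_0/2$, it follows that
\[
\ip{H_b^\top R,H_k^\top R_k}\geq\left(\alpha_0^2/4-3\eta T\Lambda^2\right)\norm{R}_F^2 .
\]
Finally, $\norm{R_b-R}_F^2\leq4\eta^2T^2\Lambda^2\norm{R}_F^2$. Combining these bounds, for $C'$ large we obtain
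\[
\norm{R_b}_F^2\leq\left[1-\eta T\alpha_0^2\left(\frac12-\frac{10q}{T^2}-O\Big(\frac{Lq}{p^2}\Big)\right)\right]\norm{R}_F^2
\leq\left(1-\frac{\eta T\alpha_0^2}{4}\right)\norm{R}_F^2\leq\varrho^{2T}\norm{R}_F^2 .
\]
This completes the induction. \qed

\section{Further Related Work}
The closest work is \cite{Nguyen}. Conditions \eqref{A} and \eqref{B}, the argument for \eqref{eq:stay},
and the separation of the output layer from the hidden ones all come from there.
For smooth models, local PL inequalities lead to convergence of GD \cite{OS,LZB,Chatterjee}.
For deep ReLU networks, \cite{ALS,ZG} control the activation patterns, using a random initialization and large widths
in all layers. We are not aware of a published result that determines the learning rate required under
norm conditions such as \eqref{A} and \eqref{B} alone.

The subgradient method has asymptotic guarantees on semialgebraic functions, which include the loss studied here \cite{DDKL,BLMP}.
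Rates were obtained recently in \cite{CS}, and they depend on the ambient dimension.
In Theorem \ref{thm:upper}, the factor multiplying $\eta_0$ depends only on $L$ and $q$.

On the negative side, \cite{DD} constructs Lipschitz functions with pathological subgradient dynamics.
Deterministic algorithms for finding Goldstein stationary points of Lipschitz functions need a number of queries
that grows with the dimension \cite{JKLSZ}, in fact exponentially \cite{Kornowski,DY}.
For differences of convex functions, a deterministic method with a line search has polynomial, dimension-free complexity
in terms of a nonconvexity modulus \cite{KL}. For smooth nonconvex functions, an exponentially small step can be needed
to stay close to the gradient flow trajectory \cite{EC}.
Theorem \ref{thm:lower} differs from these lower bounds in two ways. Its objective is the square loss of a network
with all layers trained, and the run starts where a PL inequality holds.
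Also, the difficulty is measured by the norms of the weights, and in that measure the bound is sharp.

Lemma \ref{lem:wind} uses the familiar idea of folding the input space with depth \cite{MPCB,Telgarsky}.
ReLU networks of unit norm cannot compute the absolute value exactly \cite{ALG}.
We approach unit norm by turning a vector through many nearby projections, a classical device known from the
quantum Zeno effect. Slowing down selected layers by rescaling is a standard use of the homogeneity of ReLU.

\end{document}
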